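# Semi-Supervised Linear Regression via Principal Components: Lower Bounds, Algorithms, and Instance Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can greatly reduce the number of labels needed for high-dimensional linear regression. However, it is not known how large the reduction can be on a given problem, or which algorithm attains it. We answer both questions for Gaussian data, up to logarithmic factors in the number of labels. The benchmark is the best rotation-invariant learner for the problem at hand. This learner may be nonlinear, may take unlimited time, and may know the problem up to a rotation and a scaling of the target.

Suppose such a learner reaches excess risk $\epsilon\ge\sigma^2/n$ from $m$ inputs of which $n$ are labeled, where $\sigma^2\ge0$ is the noise variance. First, we prove that the target must then be approximately sparse in the sample principal components. Second, we show that one fixed polynomial-time algorithm, PCA followed by sparse regression, reaches error $O(\epsilon)$ from $O(m)$ unlabeled and $O(n\log^2m)$ labeled examples. If $\epsilon\le\sigma^2/\log m$, then $O(n\log m)$ labels suffice. Third, we show that the factor $\log m$ cannot be removed. The sample sizes do not depend on the dimension, the covariance spectrum, or the signal-to-noise ratio.

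## 1 Introduction

Linear regression is a standard model for comparing learning algorithms, and in many applications its inputs are much cheaper than its labels. A common practice is to learn features from unlabeled inputs and then fit a simple predictor on the labeled ones. Two things make this practice hard to assess. First, the benefit of unlabeled data depends on how the target is aligned with the covariance, which a worst-case bound hides. Second, there are many ways to use unlabeled data, and the analysis of one says little about the others.

**Instance-Wise Comparisons.** A recent line of work compares supervised algorithms problem by problem (Dhillon et al., 2013; Zou et al., 2021). Wu et al. (2026) showed that gradient descent dominates ridge regression but is incomparable with stochastic gradient descent (SGD). They left open which algorithms are optimal when the noise is low or absent. Kim et al. (2026) showed that principal component regression dominates all monotone spectral filters. In all these results the competitors are linear in the labels.

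**Rotation Invariance.** The above algorithms make the same predictions when all inputs are rotated. So do kernel methods with radial kernels, and neural networks that have a fully connected, Gaussian-initialized first layer and are trained by SGD. Lower bounds for this whole class go back to Ng (2004) and Warmuth and Vishwanathan (2005). Warmuth et al. (2024) extended them to noisy regression, assuming a rotationally symmetric input distribution. Under that assumption, unlabeled inputs say nothing about the direction of the target.

In this paper we allow an arbitrary covariance and study the following question.

> Does a single algorithm use labeled and unlabeled data nearly as well as every rotation-invariant learner, on every Gaussian regression problem?

### 1.1 Contributions

The answer is yes. It rests on a lower bound and an algorithm that matches it.

#### 1.1.1 Contributions: Theories

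Theorem 1 shows that the leading sample principal components, once normalized by *shifted* eigenvalues, are nearly orthonormal under the population distribution. This holds even when the sample covariance is far from the true covariance. Theorem 2 shows that if any rotation-invariant learner succeeds on a problem, then the target has a sparse approximation in these components. Theorem 3 shows that an algorithm that is not told the problem must pay a factor $\log m$ in labels.

#### 1.1.2 Contributions: Algorithms

Theorem 4 bounds the error of PCA followed by iterative hard thresholding. Together with Theorem 2 it gives our main result, Theorem 5, which states that this algorithm is instance optimal up to logarithmic factors in the number of labels. As a consequence, the algorithm is nearly minimax on every class of problems that is closed under rotations and under shrinking the target (Corollary 6).

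### 1.2 Paper Organization

Section 2 fixes notation and Section 3 defines the model. Section 4 contains the structural results and the lower bounds. Section 5 presents the algorithm and its guarantees. The proofs are in the appendices.

## 2 Notation

Let $[n]=\{1,\dots,n\}$, and let $x_S$ be the restriction of a vector $x$ to the index set $S$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. Let $\|w\|_\Sigma^2=w^T\Sigma w$.

The letters $C$ and $c$ denote sufficiently large and sufficiently small universal constants, and $a\lesssim b$ means $a\le Cb$. We call an event *likely* if its probability is at least $0.999$.

We use three standard facts. In the first two, $G$ is an $l\times k$ standard Gaussian matrix with $l\ge k$.

- **(F1)** With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ lie within $\sqrt k+x$ of $\sqrt l$.
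- **(F2)** If $l\ge k+2$, then $\mathbb E\|G^\dagger\|_F^2=k/(l-k-1)$.
- **(F3)** (Fano's inequality.) Among $J$ equally likely distributions with pairwise KL divergence at most $\Delta$, no test finds the true one with probability above $(\Delta+\log2)/\log J$.

## 3 The Learning Model

Section 3.1 defines the learners and Section 3.2 the benchmark. Section 3.3 introduces the quantities that appear in our bounds.

### 3.1 Instances and Learners

An *instance* is a triple $(\Sigma,\beta,\sigma)$, where $\Sigma\in\mathbb R^{d\times d}$ is positive definite, $\beta\in\mathbb R^d$, and $\sigma\ge0$. Examples are independent, with
$$x\sim\mathcal N(0,\Sigma),\qquad y\mid x\sim\mathcal N(\beta^Tx,\sigma^2).$$

For $1\le n\le m$, an *$(m,n)$-learner* receives $m$ inputs and the labels of the first $n$. It returns an arbitrary function $\hat y(\cdot)$ and may be randomized. Its *loss* is $\mathbb E_x(\hat y(x)-\beta^Tx)^2$, and its *risk* is its expected loss. A linear predictor $w$ has loss $\|w-\beta\|_\Sigma^2$.

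A learner is *rotation invariant* if the distribution of its prediction is unchanged when one orthogonal map is applied to all training inputs and to the test input.

### 3.2 The Benchmark

**Definition.** An instance $(\Sigma,\beta,\sigma)$ is *$(m,n,\epsilon)$-learnable* if some rotation-invariant $(m,n)$-learner has risk at most $\epsilon$ on $(\Sigma,\alpha\beta,\sigma)$ for every $\alpha\in[0,1]$.

The learner is chosen after the instance. In effect it knows everything except a rotation and the scalar $\alpha$. This parallels competitive distribution estimation, where the benchmark knows the distribution up to a permutation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016).

The scalar keeps the benchmark from having the magnitudes of all coefficients built in, so that only their signs remain to be found. In two cases it can be dropped. For a learner that is linear in the labels, the risk is largest at $\alpha=1$. And when $\epsilon>\sigma^2$, in particular for noiseless problems, our proofs use only $\alpha=1$.

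### 3.3 The Resolution and the Sample Coefficients

All learners that we analyze are rotation invariant, so we assume $\Sigma=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Set $\lambda_i=0$ for $i>d$, and let $\theta=\Lambda^{1/2}\beta$. Define
$$
\gamma_m=\inf\Big\{\gamma>0:\ \sum_{i=1}^d\min\Big(1,\frac{\lambda_i^2}{\gamma^2}\Big)\le2m+8\Big\},
\qquad
B(\gamma)=\sum_{i=1}^d\theta_i^2\min\Big(1,\frac{\gamma^2}{\lambda_i^2}\Big).
$$
The function $B$ is nondecreasing and $B(0)=0$. We will see that $\gamma_m$ is the smallest eigenvalue that $m$ inputs can resolve, and that $B(\gamma_m)$ is the error this causes.

Let $X=Z\Lambda^{1/2}\in\mathbb R^{N\times d}$ contain $N$ inputs, where $Z$ is standard Gaussian, and let $p=\min(N,d)$. Write the SVD as $X=\sum_{i\le p}\sqrt{\mu_i}\,u_iv_i^T$, where $\mu_1>\dots>\mu_p$ almost surely. Define
$$
K=XX^T,\qquad f=X\beta=Z\theta,\qquad b_i=u_i^Tf/\sqrt N .
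$$
We call the $b_i$ the *sample coefficients* of the target.

## 4 Theories

Section 4.1 expands the target in the sample principal components. Section 4.2 gives the lower bound for invariant learners. Section 4.3 gives the cost of not knowing the instance.

### 4.1 Shifted Principal Components

The small eigenvalues of $\Sigma$ add roughly a multiple of the identity to $K$, and this multiple may be far larger than the contribution of the large eigenvalues. Subtracting it leaves the eigenvectors unchanged and gives them the right normalization.

**Theorem 1.** *Let $N\ge Cm$ and $\gamma\ge\gamma_m$. Let $\ell=\#\{i:\lambda_i>\gamma\}$ and $\delta=\sum_{i>\ell}\lambda_i$. It is likely that there is a $j\le\ell$ with the following properties. For $i\le j$ we have $\mu_i>\delta$, and the matrix $W\in\mathbb R^{d\times j}$ with columns*
$$w_i=\frac{\sqrt{N\mu_i}}{\mu_i-\delta}\,v_i$$
*satisfies*

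1. *$0.996\|z\|\le\|Wz\|_\Sigma\le1.004\|z\|$ for all $z\in\mathbb R^j$;*
2. *$\|\beta-Wb_{[j]}\|_\Sigma^2\lesssim B(\gamma)$;*
3. *$\sum_{i>j}b_i^2\lesssim B(\gamma)$.*

The proof is in Appendix A. Subtracting a multiple of the identity from a kernel matrix, so that only the fluctuation of its tail enters the error, is the spectral shifting technique that Wang, Luo, and Zhang (2016) used for matrix approximation. The concentration of the tail Gram matrix around such a multiple is central to Bartlett et al. (2020) and Tsigler and Bartlett (2023).

### 4.2 Lower Bound for Invariant Learners

For $\epsilon>0$ with $\epsilon\ge\sigma^2/n$, define
$$
(k,\tau)=\begin{cases}\big(n\epsilon/\sigma^2,\ \ \sigma^2/(2n)\big)&\text{if }\epsilon\le\sigma^2,\\[2pt] \big(n,\ \ \epsilon/(n\log N)\big)&\text{if }\epsilon>\sigma^2.\end{cases}\tag{1}
$$
Thus $1\le k\le n$. Up to a constant, $k$ is the number of free coefficients that least squares can fit to accuracy $\epsilon$ from $n$ labels.

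**Theorem 2 (Learnable Targets Are Sparse).** *Suppose an instance is $(m,n,\epsilon)$-learnable, where $\epsilon>0$ and $\epsilon\ge\sigma^2/n$. Let $N\ge Cm$. Then $B(\gamma_m)\le36\epsilon$, and with probability at least $0.95$,*
$$
\#\{i:b_i^2>\tau\}\lesssim k\log N
\qquad\text{and}\qquad
\sum_{i:\,b_i^2\le\tau}b_i^2\lesssim\epsilon .
$$

The proof is in Appendix B. It uses three limitations of an invariant learner.

- It gains little on the part of the target outside the span of its inputs.
- It must learn the sign of each sample coefficient from the labels.
- It cannot detect a small rotation of the instance. This removes any dependence on the signal-to-noise ratio, and it limits the information carried even by noiseless labels.

### 4.3 The Cost of Not Knowing the Instance

The benchmark knows which principal components matter. Any other learner has to find them.

**Theorem 3.** *For every $Q\ge1$ there is an $m_Q$ such that the following holds whenever $m\ge m_Q$, $6\le n\le m$, and $\sigma>0$. There is a finite family of $(m,n,8\sigma^2/n)$-learnable instances with common $\Sigma$ and $\sigma$. Every learner with at most $n\log m/(24Q)$ labeled examples has loss at least $Q\sigma^2/n$, with probability at least $1/2$, on one of them. This holds even if the learner knows $\Sigma$ and is not invariant.*

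The proof is in Appendix C. The logarithm has the same source as the one in the oracle inequalities of Donoho and Johnstone (1994).

## 5 The Algorithm

We review earlier work in Section 5.1 and describe the algorithm in Section 5.2. We prove its optimality in Section 5.3 and discuss the limits of the result in Section 5.4.

### 5.1 Related Work

Ben-David et al. (2008) and Göpfert et al. (2019) studied when unlabeled data improve worst-case learning rates. For linear regression in fixed dimension, Chakrabortty and Cai (2018) and Azriel et al. (2022) obtained gains when the linear model is misspecified. Xu and Hsu (2019) analyzed regression on the population principal components, which corresponds to unlimited unlabeled data. These works do not compare with all invariant learners on each instance.

On the side of lower bounds, Ghosh et al. (2026) treated invariant learners for logistic regression. Wahl (2020) used infinitesimal rotations to bound the error of equivariant eigenspace estimators, and Lemma 9 below uses rotations in a related way.

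Our second stage is the iterative hard thresholding of Blumensath and Davies (2009). It is known that hard thresholding avoids the usual logarithmic factor on coefficients well above the noise level; see, for example, Ndaoud (2020). We prove the version that we need.

### 5.2 The PCA+Thresholding Algorithm

Let $\mathcal H_s$ keep the $s$ entries of a vector that are largest in magnitude and set the others to zero.

> **Algorithm 1: PCA+Thresholding.**
>
> **Input:** $N$ unlabeled inputs $X$; labeled batches $(X',y')$ and $(X'',y'')$ of size $L$ each; an iteration count $t$.
>
> 1. Compute the right singular vectors $v_1,\dots,v_p$ of $X$, and set $\tilde v_i=\sqrt L\,v_i/\|X'v_i\|$.
> 2. For each pair $0\le s\le j\le p$, let $\tilde V=[\tilde v_1,\dots,\tilde v_j]$ and $A=X'\tilde V/\sqrt L$. Starting from $z=0$, repeat $t$ times
> $$z\leftarrow\mathcal H_s\big(z+A^T(y'/\sqrt L-Az)\big).$$
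> Record $\tilde Vz$ as a candidate.
> 3. **Return** the candidate $\hat\beta$ with the smallest squared error on $(X'',y'')$.

The algorithm takes $O(N^2d+LNd+tLN^3)$ time and needs no knowledge of the instance. In particular, it does not compute the shift $\delta$, because the rescaling in Step 1 reproduces the normalization of Theorem 1.

**Theorem 4.** *Let $N\ge Cm$, $s\ge1$, $\tau>0$, and $\epsilon\ge B(\gamma_m)$. Suppose that, with probability at least $0.95$,*
$$\#\{i:b_i^2>\tau\}\le s\qquad\text{and}\qquad\sum_{i:\,b_i^2\le\tau}b_i^2\le\epsilon .$$
*If $L\ge C(s+\sigma^2/\tau)\log N$, then with probability at least $0.9$,*
$$\|\hat\beta-\beta\|_\Sigma^2\lesssim\epsilon+\frac{\sigma^2(s+\log N)}{L}+4^{-t}\|\beta\|_\Sigma^2 .$$

The proof is in Appendix D.

### 5.3 Instance Optimality

The hypothesis of Theorem 4 is the conclusion of Theorem 2. This gives the main result.

**Theorem 5 (Instance Optimality).** *Suppose $(\Sigma,\beta,\sigma)$ is $(m,n,\epsilon)$-learnable, where $\epsilon>0$ and $\epsilon\ge\sigma^2/n$. Let $k\le n$ be as in (1). Run Algorithm 1 with*
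$$N\ge Cm,\qquad L\ge C(n+k\log N)\log N,\qquad t\ge\log\big(1+\|\beta\|_\Sigma^2/\epsilon\big).$$
*Then $\|\hat\beta-\beta\|_\Sigma^2\lesssim\epsilon$ with probability at least $0.9$.*

For $m\ge2$ and $N=O(m)$, it is always enough to have $O(n\log^2m)$ labels. When $\epsilon\le\sigma^2/\log m$, it is enough to have $O(n\log m)$, and Theorem 3 shows that this factor $\log m$ cannot be improved. The case $m=n$ answers the low-noise question of Wu et al. (2026) for Gaussian data and invariant learners, up to logarithmic factors in the sample size.

The theorem also applies to learners that are not invariant.

**Corollary 6.** *Fix $d$ and $\sigma$. Let $\mathcal P$ be a set of instances that contains $(O\Sigma O^T,\alpha O\beta,\sigma)$, for all orthogonal $O$ and all $\alpha\in[0,1]$, whenever it contains $(\Sigma,\beta,\sigma)$. Suppose some $(m,n)$-learner has risk at most $\epsilon$ throughout $\mathcal P$, where $\epsilon>0$ and $\epsilon\ge\sigma^2/n$. Then the conclusion of Theorem 5 holds for every instance in $\mathcal P$.*

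Such sets include those defined by eigenvalue decay, by source conditions, and by sparsity in the eigenbasis of $\Sigma$. Both proofs are in Appendix E.

**Example.** Let $\Sigma=\mathrm{diag}(1,\lambda,\dots,\lambda)$, $\beta=e_1$, and $\sigma=1$. Fix $M=(d-1)\lambda^2\ge1$ and let $d$ be very large. Then $B(\gamma_m)=\min\{1,M/(2m+7)\}$. By Lemma 7 in Appendix B, a supervised invariant learner needs $\Omega(M/\epsilon)$ labels to reach a small risk $\epsilon$. By Theorem 1(3) and Theorem 4 with $s=1$, Algorithm 1 needs $O(M/\epsilon)$ unlabeled inputs and only $O(\epsilon^{-1}\log(M/\epsilon))$ labels.

### 5.4 Discussions

When $\epsilon>\sigma^2/\log m$, our label bound lies between $n\log m$ and $n\log^2m$. We do not know whether the second logarithm is needed.

The lower bound uses Gaussian inputs in an essential way. For other distributions, higher moments can reveal a preferred basis to an invariant learner, and we make no claim about that case. We have not tried to optimize the constants.

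## 6 Conclusions

We have characterized what rotation-invariant learners can achieve from labeled and unlabeled data in Gaussian linear regression. The number of inputs determines the resolution $\gamma_m$. The number of labels determines, up to logarithmic factors, how many sample principal components can be fitted. PCA followed by sparse regression meets both limits on every instance, with a constant factor more unlabeled inputs and at most $O(\log^2m)$ times as many labels.

## Appendix A. Proof of Theorem 1

Split $Z=[Z_1,Z_2]$, $\Lambda=\Lambda_1\oplus\Lambda_2$, and $\theta=(\theta^{(1)},\theta^{(2)})$ after coordinate $\ell$. Since $\gamma\ge\gamma_m$, we have $\ell\le2m+8$, $\|\Lambda_2\|\le\gamma$, and $\|\Lambda_2\|_F^2\le N\gamma^2$. The shifted Gram matrix is
$$\bar K=K-\delta I=Z_1\Lambda_1Z_1^T+E,\qquad E=Z_2\Lambda_2Z_2^T-\delta I .$$

Let $\eta=10^{-3}$ and $\rho=CN\gamma$. It is likely that the singular values of $Z_1$ lie in $(1\pm\eta)\sqrt N$ and that
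$$
\|E\|\le\rho,\qquad\sqrt N\,\|\Lambda_2Z_2^T\|\le\rho,\qquad\|Z_2\theta^{(2)}\|^2\lesssim N\|\theta^{(2)}\|^2 .
$$
The claim on $Z_1$ is (F1), and the last bound is Markov's inequality. For a unit vector $u$, the variable $u^TEu$ is distributed as $\sum_{i>\ell}\lambda_i(g_i^2-1)$ with independent standard normal $g_i$. Bernstein's inequality and a net of size $9^N$ therefore give $\|E\|\lesssim\sqrt N\|\Lambda_2\|_F+N\|\Lambda_2\|$. The same argument for $\Lambda_2^2$ gives $\|Z_2\Lambda_2^2Z_2^T\|\lesssim N\gamma^2$. We work on this event.

Let $j$ be the number of eigenvalues of $\bar K$ above $\rho/\eta$, and let $P$ project onto the span of $u_1,\dots,u_j$. By Weyl's inequality, all eigenvalues of $\bar K$ are at least $-\rho$, and at most $\ell$ of them exceed $\rho$. Hence $j\le\ell$ and $\|(I-P)\bar K\|\le\rho/\eta$.

**Part 3.** Let $a_0=Z_1(Z_1^TZ_1)^{-1}\Lambda_1^{-1}\theta^{(1)}$. Then $f-\bar Ka_0=Z_2\theta^{(2)}-Ea_0$. Since $B(\gamma)=\gamma^2\|\Lambda_1^{-1}\theta^{(1)}\|^2+\|\theta^{(2)}\|^2$, we obtain
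$$\|f-\bar Ka_0\|+\rho\|a_0\|\lesssim\sqrt{NB(\gamma)}.\tag{2}$$
Thus
$$\|(I-P)f\|\le\|f-\bar Ka_0\|+(\rho/\eta)\|a_0\|\lesssim\sqrt{NB(\gamma)},$$
and $\sum_{i>j}b_i^2=\|(I-P)f\|^2/N$.

**Part 1.** For $z\in\mathbb R^j$, let $a=\sqrt N\sum_{i\le j}z_iu_i/(\mu_i-\delta)$. Then
$$
\Lambda^{1/2}Wz=(\Lambda_1Z_1^Ta,\ \Lambda_2Z_2^Ta),\qquad\|\bar Ka\|=\sqrt N\|z\|,\qquad\rho\|a\|\le\eta\sqrt N\|z\| .
$$
The vector $Z_1(\Lambda_1Z_1^Ta)=\bar Ka-Ea$ has norm in $(1\pm\eta)\sqrt N\|z\|$. So the first block has norm in $(1\pm3\eta)\|z\|$. The second block has norm at most $\eta\|z\|$.

**Part 2.** Take $z=b_{[j]}$, so that $\bar Ka=Pf$. Then $a=Pa_0+(\bar KP)^\dagger(f-\bar Ka_0)$, and (2) gives $\rho\|a\|\lesssim\sqrt{NB(\gamma)}$. Moreover,
$$Z_1(\theta^{(1)}-\Lambda_1Z_1^Ta)=(I-P)f-Z_2\theta^{(2)}+Ea .$$
Each term on the right has norm $\lesssim\sqrt{NB(\gamma)}$, so $\|\theta^{(1)}-\Lambda_1Z_1^Ta\|^2\lesssim B(\gamma)$. Finally,
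$$\|\theta^{(2)}-\Lambda_2Z_2^Ta\|\le\|\theta^{(2)}\|+\rho\|a\|/\sqrt N\lesssim\sqrt{B(\gamma)}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Section B.1 proves three lemmas, one for each limitation listed in Section 4.2. Section B.2 combines them.

### B.1 Key Lemmas

Fix a learner that witnesses learnability. Averaging its prediction over its internal randomness does not increase its risk, so we take it to be deterministic. Two tuples of vectors with the same Gram matrix differ by an orthogonal map. Hence the prediction depends only on the labels and on the Gram matrix of the training and test inputs.

**Lemma 7.** *Every rotation-invariant $(m,n)$-learner has risk at least $B(\gamma_m)/36$.*

*Proof.* If $d\le2m+8$, then $\gamma_m=0$ and there is nothing to prove. Otherwise, let $P_l$ project onto the range of $\Lambda Z^T$, where in this proof $Z$ is an $l\times d$ standard Gaussian matrix. Put $R_l=\mathbb E\|(I-P_l)\theta\|^2$. This is the error of a Gaussian range finder; Halko et al. (2011) and Dereziński et al. (2020) make calculations related to Steps 2 and 3.

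*Step 1: the error on a test point.* Condition on the $m$ training inputs and their labels, and write the test input as $\Lambda^{1/2}g$. The prediction is a function of $T(g)=(Z\Lambda g,\ g^T\Lambda g)$. Let $\theta_\perp=(I-P_m)\theta$ and $h=(I-P_m)\Lambda g$, and let $S\ne0$ be the covariance of $h$. Define
$$
V(g)=\|h\|^2\theta_\perp-\langle h,\theta_\perp\rangle h,\qquad q(g)=\|h\|^2\|\theta_\perp\|^2-\langle h,\theta_\perp\rangle^2,
$$
and $Y=\langle g,V\rangle-\mathrm{div}\,V$. Gaussian integration by parts gives $\mathbb E[\varphi Y]=\mathbb E\langle\nabla\varphi,V\rangle$ for smooth $\varphi$ with polynomially bounded gradient.

The field $V$ lies in the range of $I-P_m$ and is orthogonal to $h$. It is therefore orthogonal to the gradient of every coordinate of $T$. Taking $\varphi$ to be a smooth, compactly supported function of $T$ shows that $\mathbb E[Y\mid T]=0$. Taking $\varphi=\theta^Tg$ gives $\mathbb E[(\theta^Tg)Y]=\mathbb Eq$.

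We also have
$$
\mathbb EY^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2\le3\,\mathbb E\|V\|^2=3\,\mathbb E\big[\|h\|^2q\big]\le9\,\mathrm{tr}(S)\,\mathbb Eq .
$$
The first inequality follows from the identity $\mathbb EY^2=\mathbb E\|V\|^2+\mathbb E\,\mathrm{tr}[(\nabla V)^2]$. The second follows from the Hermite expansion, since $V$ has degree two. The last uses $\mathbb E[q_1q_2]\le3\,\mathbb Eq_1\,\mathbb Eq_2$ for positive semidefinite Gaussian quadratic forms.

By Cauchy–Schwarz, every function of $T$ has mean squared error at least $\Delta/9$ for $\theta^Tg$, where
$$\Delta=\mathbb Eq/\mathrm{tr}(S)=\|\theta_\perp\|^2-\theta_\perp^TS\theta_\perp/\mathrm{tr}(S).$$

*Step 2: three more inputs.* Let $h_1,h_2,h_3$ be independent copies of $h$. We claim that the expected squared distance from $\theta_\perp$ to their span is at most $2\Delta$. By scaling, assume $\|\theta_\perp\|=1$, and put $s=\theta_\perp^TS\theta_\perp$.

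If $s\le\mathrm{tr}(S)/2$, then $2\Delta\ge1$ and the claim holds. Otherwise, let $g_i=\langle h_i,\theta_\perp\rangle$ and write $h_i=g_iS\theta_\perp/s+h_i'$, where $h_i'$ is independent of $g_i$. Since $\mathbb E(\sum_ig_i^2)^{-1}=1/s$,
$$
\mathbb E\Big\|\frac{\sum_ig_ih_i}{\sum_ig_i^2}-\theta_\perp\Big\|^2
=\Big(\frac{\|S\theta_\perp\|^2}{s^2}-1\Big)+\frac1s\Big(\mathrm{tr}(S)-\frac{\|S\theta_\perp\|^2}s\Big)
=\frac{\mathrm{tr}(S)-s}{s}\le2\Delta .
$$
This proves the claim. Averaging over the training data, the risk is at least $R_{m+3}/18$.

*Step 3: bounding $R_l$ for $l=m+3$.* Let $z_i$ be the $i$-th column of $Z$, and let $M_i=\sum_{i'\ne i}\lambda_{i'}^2z_{i'}z_{i'}^T$. Flipping the signs of columns shows that $\mathbb EP_l$ is diagonal. The Sherman–Morrison formula and Jensen's inequality give
$$
1-\mathbb E(P_l)_{ii}=\mathbb E\frac1{1+\lambda_i^2z_i^TM_i^{-1}z_i}\ge\frac1{1+\lambda_i^2\,\mathbb E\,\mathrm{tr}(M_i^{-1})}.
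$$
The weights $\min(1,\lambda_{i'}^2/\gamma_m^2)$ with $i'\ne i$ lie in $[0,1]$ and sum to at least $2l+1$. So they dominate a convex combination of $0/1$ vectors with $2l+1$ ones. The trace of the inverse is convex and decreasing, and (F2) gives $\mathbb E\,\mathrm{tr}(M_i^{-1})\le\gamma_m^{-2}$. Hence
$$R_l\ge\sum_i\frac{\theta_i^2\gamma_m^2}{\gamma_m^2+\lambda_i^2}\ge\frac{B(\gamma_m)}2.\qquad∎$$

For the other two lemmas we turn the learner into an estimator of $f\in\mathbb R^N$. Train it on rows $1,\dots,m$ of $X$ to predict all other rows. Train it again on rows $m+1,\dots,2m$ to predict the first $m$ rows. This uses $\nu=2n$ labels, and we reorder the rows so that the labeled ones come first. We obtain a map $F$ such that, for $\xi\sim\mathcal N(0,I_\nu)$,
$$\mathbb E\big\|F(K,\ \alpha f_{[\nu]}+\sigma\xi)-\alpha f\big\|^2\le N\epsilon\qquad\text{for all }\alpha\in[0,1].\tag{3}$$

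The law of $X$ is invariant under orthogonal maps acting on the left. We may therefore generate it as $X=\sum_i\pi_i\sqrt{\mu_i}\,u_iv_i^T$ from three independent parts: a uniformly random orthonormal frame $(u_i)$, uniform signs $(\pi_i)$, and the pairs $(\mu_i,v_i)$, oriented so that $v_i^T\beta\ge0$. Then
$$K=\sum_i\mu_iu_iu_i^T,\qquad f=\sqrt N\sum_i\pi_i|b_i|u_i ,\tag{4}$$
where $|b_i|$ depends only on $(\mu_i,v_i)$. In particular, $K$ does not depend on the signs.

**Lemma 8.** *Let $\sigma>0$ and $\tau=\sigma^2/\nu$. For every $x\ge1$,*
$$\mathbb E\sum_{i:\,b_i^2\le x\tau}b_i^2\le4x\epsilon .$$

*Proof.* We apply Assouad's argument to the signs, with $\alpha=x^{-1/2}$. Condition on everything except $\pi_i$ and $\xi$. The quantity $u_i^T(\alpha f)$ takes the two values $\pm\alpha\sqrt N|b_i|$. Let $p_+$ and $p_-$ be the corresponding densities of the labels. The mean squared error of $u_i^TF$ is at least
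$$\alpha^2Nb_i^2\int\min(p_+,p_-)=\alpha^2Nb_i^2\cdot2\Phi\big(-\alpha\sqrt N|b_i|\,\|(u_i)_{[\nu]}\|/\sigma\big),$$
where $\Phi$ is the standard normal distribution function.

Now average over the frame. We have $\mathbb E\|(u_i)_{[\nu]}\|\le\sqrt{\nu/N}$, and $\Phi(-\,\cdot)$ is convex and decreasing on $[0,\infty)$. If $b_i^2\le x\tau$, the average is therefore at least $\alpha^2Nb_i^2\cdot2\Phi(-1)\ge\alpha^2Nb_i^2/4$. Summing over $i$ and using (3) proves the lemma. ∎

The next lemma shows that success on $\theta$ forces success on a nearly flat $\kappa$-dimensional family of nearby targets.

**Lemma 9.** *Let $\kappa\ge1$ be an integer with $N\ge C\kappa$, and suppose $B:=B(\lambda_{2\kappa+2})>0$. Let $r=c\sqrt{B/N}$ for a sufficiently small constant $c$. There are subspaces $H\subset H'\subset\mathbb R^d$ of dimensions $\kappa$ and $\kappa+1$, and a map $e$ from the ball $\mathcal B_r$ of radius $r$ in $H$ into $H'$, with the following properties.*

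*The map $e$ is $(6c/\sqrt N)$-Lipschitz and $e(0)=0$. Put $\theta_a=\theta+a+e(a)$ and $y_a=(Z\theta_a)_{[\nu]}+\sigma\xi$. There is an estimator $\hat a=\hat a(Z,y_a)$ such that, for each $a\in\mathcal B_r$, the following hold together with probability at least $0.997$:*

1. *the singular values of $Z$ restricted to $H'$ lie in $[\sqrt N/2,\,2\sqrt N]$;*
2. *$\|F(K,y_a)-Z\theta_a\|^2\le1000N\epsilon$;*
3. *$\|\hat a-a\|\le64\sqrt\epsilon+\|a\|/200$.*

*Proof.* Let $\gamma=\lambda_{2\kappa+2}>0$. Choose a set $J\subset[2\kappa+2]$ of size $\kappa+1$ whose terms contribute at most half of the sum $B(\gamma)$. Let $q_i=\theta_i\min(1,\gamma^2/\lambda_i^2)$ for $i\notin J$, and $q_i=0$ for $i\in J$. Then
$$B':=q^T\theta\in[B/2,B],\qquad\|q\|^2\le B',\qquad\|\Lambda q\|^2\le\gamma^2B' .$$

Let $H$ be a $\kappa$-dimensional space of vectors that are supported on $J$ and orthogonal to $\Lambda^{-1}\theta$. Let $H'=H+\mathrm{span}(\Lambda q)$. For $a\in H$, define
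$$G_a=(aq^T-\Lambda qa^T\Lambda^{-1})/B',\qquad R_a=\exp(G_a).$$
The matrix $G_a\Lambda$ is antisymmetric, so $R_a\Lambda R_a^T=\Lambda$. Also $G_a\theta=a$. Since $\|\Lambda^{-1}a\|\le\|a\|/\gamma$, we have $\|G_a\|_F\le3\|a\|/\sqrt B$.

Set $\theta_a=R_a\theta$, so that $e(a)=\sum_{l\ge2}G_a^{l-1}a/l!\in H'$. The $l$-th term comes from an $l$-linear map in $a$. Hence the Lipschitz constant of $e$ on $\mathcal B_r$ is at most $\exp(3r/\sqrt B)-1\le6c/\sqrt N$.

Statement 1 is likely by (F1). For $a=0$, statement 2 is likely by (3) and Markov's inequality. Replacing $Z$ by $ZR_a$ leaves $K=Z\Lambda Z^T$ unchanged and turns $Z\theta$ into $Z\theta_a$. The rows of $ZR_a$ are Gaussian with covariance $R_a^TR_a$. So the KL divergence between the laws of $ZR_a$ and $Z$ is
$$\lesssim N\|R_a^TR_a-I\|_F^2\lesssim Nr^2/B=c^2 .$$
By Pinsker's inequality, their total variation distance is at most $0.001$. Thus statement 2 holds with probability at least $0.998$.

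Finally, let $\hat a$ be the orthogonal projection onto $H$ of $(Z|_{H'})^\dagger(F(K,y_a)-Z\theta)$. Statements 1 and 2 give $\|\hat a-a\|\le2\sqrt{1000\epsilon}+\|e(a)\|$, which implies statement 3. ∎

### B.2 Proof of the Theorem

Lemma 7 gives $B(\gamma_m)\le36\epsilon$. In each of the two cases below we choose an integer $\kappa\lesssim k$, so that $N\ge C\kappa$. We write $B=B(\lambda_{2\kappa+2})$ and $h=2\kappa+1$. By Theorem 1(3) with $\gamma=\max(\gamma_m,\lambda_{2\kappa+2})$, it is likely that
$$\sum_{i>h}b_i^2\lesssim B+\epsilon.\tag{5}$$

#### Case 1: $\epsilon\le\sigma^2$

Let $\kappa=\lceil Ck\rceil$. We first show that $B\lesssim N\epsilon$.

Suppose $B>0$ and that the radius $r$ of Lemma 9 is at least $r'=320\sqrt\epsilon$. The ball $\mathcal B_{r'}$ contains $2^\kappa$ points at pairwise distance at least $r'/2$. By Lemma 9(3), the point nearest to $\hat a$ is the true one with probability at least $0.997$.

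On the other hand, the KL divergence between the laws of $(Z,y_a)$ and $(Z,y_{a'})$ is
$$\nu\|\theta_a-\theta_{a'}\|^2/(2\sigma^2)\lesssim n\epsilon/\sigma^2=k .$$
This contradicts (F3) when the constant in $\kappa$ is large. Hence $r<r'$, that is, $B\lesssim N\epsilon$.

By (5), the number of indices with $b_i^2>N\tau$ is at most $h+C\epsilon/\tau\lesssim k$. By Lemma 8, for each $l\ge1$,
$$\mathbb E\,\#\{i:2^{l-1}\tau<b_i^2\le2^l\tau\}\le8\epsilon/\tau=16k .$$
We sum over $l\le\lceil\log_2N\rceil$ and apply Markov's inequality, which bounds the count in the theorem. Lemma 8 with $x=1$ and Markov's inequality bound the sum. We have used three likely events.

#### Case 2: $\epsilon>\sigma^2$

Let $\kappa=2\nu$. It suffices to show that, with probability at least $0.99$, there is a set $T$ with
$$|T|\lesssim n\log N\qquad\text{and}\qquad\sum_{i\notin T}b_i^2\lesssim\epsilon.\tag{6}$$
Indeed, the count in the theorem is then at most $|T|+C\epsilon/\tau$, and the sum is at most $|T|\tau+C\epsilon$. If $B\le\epsilon$, then (5) gives (6) with $T=[h]$. So assume $B>\epsilon$.

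*Step 1: the labels have a bounded density.* Apply Lemma 9, and draw $a$ uniformly from $\mathcal B_r$, independently of $(Z,\xi)$. Let $Z_\nu$ consist of the first $\nu$ rows of $Z$. Let $\Gamma=Z_\nu|_H$, which is a $\nu\times2\nu$ standard Gaussian matrix in an orthonormal basis of $H$. By (F2) and Markov's inequality, $\|\Gamma^\dagger\|\le45$ is likely.

Call $Z$ *good* if $\Gamma$ has rank $\nu$, this bound holds, and Lemma 9(1) holds. For good $Z$,
$$Z_\nu\theta_a=Z_\nu\theta+\Gamma\Psi(a),\qquad\Psi(a)=a+\Gamma^\dagger Z_\nu e(a).$$
The map $\Psi(a)-a$ vanishes at zero and has Lipschitz constant at most $540c\le1/200$. So $\Psi$ maps $\mathcal B_r$ into $\mathcal B_{2r}$ and has a $2$-Lipschitz inverse on its image.

Let $\omega_\nu$ be the volume of the unit ball in $\mathbb R^\nu$. The unit ball in $\mathbb R^{2\nu}$ contains a product of two balls of radius $1/\sqrt2$, so $\omega_{2\nu}\ge2^{-\nu}\omega_\nu^2$. Given a good $Z$, the density of $\Psi(a)$ is thus at most $8^\nu/(\omega_\nu^2r^{2\nu})$. Integrating over $\ker\Gamma$ shows that
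$$\text{the density of }Z_\nu\theta_a\text{ is at most }(720/r)^\nu/\omega_\nu.\tag{7}$$

*Step 2: $B\lesssim N\epsilon$.* Given $(Z,\xi)$ with $Z$ good, $\hat a$ depends only on the projection of $\Psi(a)$ onto the row space of $\Gamma$. So the values of $\Psi(a)$ that lie within distance $x$ of the resulting $\hat a$ form a set of volume at most $\omega_\nu(2r)^\nu\cdot\omega_\nu x^\nu$. This set has probability at most $(16x/r)^\nu$.

Take $x=64\sqrt\epsilon+r/100$. By Lemma 9(3), with probability at least $0.996$, $Z$ is good and $\|\hat a-\Psi(a)\|\le x$. Hence $x\ge r/17$, which gives $r\lesssim\sqrt\epsilon$ and $B\lesssim N\epsilon$.

*Step 3: only $O(n\log N)$ signs can be recovered.* Let $f^\circ=\sum_{i\le h}u_iu_i^Tf$. For good $Z$, Step 2 gives $\|Z\theta_a-f\|\le4\sqrt Nr\lesssim\sqrt{N\epsilon}$. Combine this with Lemma 9(2) and (5). For a universal constant $C_1$, with probability at least $0.995$, $Z$ is good and
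$$
\|F(K,Z_\nu\theta_a+\sigma\xi)-f\|^2\le C_1N\epsilon,\qquad\|Z_\nu\theta_a-f^\circ_{[\nu]}\|\le R:=C_1\sqrt{NB}.
$$

For an integer $s\ge1$, delete the $s$ largest of the numbers $b_i^2$ with $i>h$. Let $\mathcal S$ be the event that the remaining ones sum to more than $4C_1\epsilon$. Conditioning on $(Z,\xi)$ and using (7),
$$
\mathbb P(\mathcal S)\le0.005+\frac{(720/r)^\nu}{\omega_\nu}\,
\mathbb E\bigg[\mathbf 1_{\mathcal S}\int_{\|z-f^\circ_{[\nu]}\|\le R}\mathbf 1\big\{\|F(K,z+\sigma\xi)-f\|^2\le C_1N\epsilon\big\}\,dz\bigg].\tag{8}
$$

In the representation (4), condition on everything except the signs $\pi_i$ with $i>h$. This fixes $\mathcal S$, the domain of integration, and the vector $F(K,z+\sigma\xi)$ for each $z$. Let $\chi_i$ indicate that $\pi_i$ differs from the sign of $u_i^TF$, where zero counts as positive. The $\chi_i$ are independent fair bits, and $\|F-f\|^2\ge N\sum_{i>h}b_i^2\chi_i$.

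On $\mathcal S$, let $w>0$ be the $s$-th largest $b_i^2$ with $i>h$, and let $\Omega=\sum_{i>h}\min(b_i^2,w)$. Then $\Omega\ge sw$ and $\Omega>4C_1\epsilon$. By Hoeffding's inequality, the integrand in (8) has conditional expectation at most
$$\mathbb P\Big(\sum_{i>h}\min(b_i^2,w)\,\chi_i\le\Omega/4\Big)\le e^{-\Omega/(8w)}\le e^{-s/8}.$$
Therefore $\mathbb P(\mathcal S)\le0.005+(720R/r)^\nu e^{-s/8}$. Since $R/r\lesssim N$, this is below $0.01$ for $s=\lceil Cn\log N\rceil$. Outside $\mathcal S$, the first $h$ indices and the deleted ones form a set that satisfies (6). ∎

## Appendix C. Proof of Theorem 3

Let $d=\lfloor\sqrt m\rfloor$ and $\lambda_i=\varrho^i$, where $\varrho>0$ will be small. For $j\in[d]$, instance $j$ has $\theta=\theta_0e_j$ with $\theta_0^2=2Q\sigma^2/n$.

**Each instance is learnable.** Set aside $n'=\lfloor n/2\rfloor$ labeled examples. Compute the $j$-th principal component $v_j$ of the other $m'\ge m/2$ inputs, and fit the set-aside labels by least squares on $v_j^Tx$. This learner is rotation invariant.

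Let $D$ be the squared $\Sigma$-distance from $\beta$ to the line through $v_j$. Given $v_j$, the residual of the best fit on this line is independent of $v_j^Tx$ and has variance $\sigma^2+D$. By (F2), the risk is
$$\mathbb E\Big[D+\frac{\sigma^2+D}{n'-2}\Big]\le2\,\mathbb ED+\frac{7\sigma^2}n .$$
Shrinking $\beta$ only decreases $D$.

Write the $m'$ inputs as $Z\Lambda^{1/2}$, where $Z$ has columns $z_i$ and full column rank. Fix $Z$ and let $\varrho\to0$. The matrix $\sum_{i\le l}\lambda_iz_iz_i^T$ has smallest nonzero eigenvalue of order $\varrho^l$, while the rest of $K$ has norm $O(\varrho^{l+1})$. By the Davis–Kahan theorem, the top $l$-dimensional eigenspace of $K$ converges to $\mathrm{span}(z_1,\dots,z_l)$ for every $l$.

So the line through $u_j$ converges to the line through $z_j-Z_{<j}Z_{<j}^\dagger z_j$, where $Z_{<j}$ holds the first $j-1$ columns. The vector $\Lambda^{1/2}v_j$ is parallel to $Z^\dagger u_j$. Its line therefore converges to the line through $e_j-(Z_{<j}^\dagger z_j,0)$. Bounded convergence and (F2) give
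$$\limsup_{\varrho\to0}\mathbb ED\le\theta_0^2\,\frac{j-1}{m'-j}.$$
For large $m$ and small $\varrho$, we get $\mathbb ED\le\sigma^2/(2n)$ for all $j$. The risk is then at most $8\sigma^2/n$.

**No learner handles all instances.** The targets are at pairwise $L^2$ distance $\sqrt2\theta_0$. So a predictor with loss below $\theta_0^2/2=Q\sigma^2/n$ identifies $j$. With $L$ labeled examples, the pairwise KL divergence is $L\theta_0^2/\sigma^2\le(\log m)/12$. By (F3), for large $m$, $j$ is identified with average probability at most $1/2$. ∎

## Appendix D. Proof of Theorem 4

Condition on an $X$ for which the hypothesis on $b$ holds and Theorem 1 holds with $\gamma=\gamma_m$. Let $T=\{i\le j:b_i^2>\tau\}$. Parts 1 and 2 of Theorem 1 show that $\beta^*=\sum_{i\in T}b_iw_i$ satisfies $\|\beta-\beta^*\|_\Sigma^2\lesssim\epsilon$. We analyze the candidate with this $j$ and sparsity $|T|$.

**The design.** Apply (F1) to each of the at most $N^{3s}$ supports of size $\min(j,\lfloor3s\rfloor)$. Together with Theorem 1(1), this shows that it is likely that
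$$\|X'Wz\|/\sqrt L\in(1\pm0.006)\|z\|\qquad\text{for all $3s$-sparse }z.$$
In particular, each $\tilde v_i$ with $i\le j$ equals $w_i$ times a factor in $1\pm0.007$. This has three consequences.

- Every submatrix $A_S$ with at most $3s$ columns satisfies $\|A_S^TA_S-I\|\le1/10$.
- We have $\|\tilde Vz\|_\Sigma\le2\|z\|$ for all $z$.
- We have $\beta^*=\tilde Vz^*$, where $z^*$ has support $T$ and $|z_i^*|\ge\sqrt\tau/2$ on $T$.

Write $y'/\sqrt L=Az^*+e+\zeta$, where $e=X'(\beta-\beta^*)/\sqrt L$ and $\zeta$ is the scaled label noise. Let $g=A^T\zeta$. Given $A$, each $g_i$ is $\mathcal N(0,\sigma^2/L)$. Each of the following is therefore likely, the last because $L\ge C\sigma^2\log N/\tau$:
$$\|e\|^2\lesssim\epsilon,\qquad\|g_T\|^2\lesssim\sigma^2s/L,\qquad\|g\|_\infty\le\sqrt\tau/8 .$$

**One iteration.** The next iterate is $z^+=\mathcal H_{|T|}(z^*+v+g)$, where $v=(I-A^TA)(z-z^*)+A^Te$. Let $T'$ be the set of indices that are kept. Then
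$$\|v_{T\cup T'}\|\le\tfrac1{10}\|z-z^*\|+2\|e\| .$$

Since $|T'|=|T|$, we can match each $i\in T\setminus T'$ with a distinct $l\in T'\setminus T$. Index $l$ was preferred to $i$, so $|z_i^*|\le|v_i|+|v_l|+2\|g\|_\infty$. As $\|g\|_\infty\le|z_i^*|/4$, it follows that
$$|z_i^*|\le2(|v_i|+|v_l|),\qquad|g_l|\le|z_i^*|/4 .$$
Hence
$$
\|z^+-z^*\|\le\|v_{T'}\|+\|g_T\|+\tfrac54\|z^*_{T\setminus T'}\|
\le5\|v_{T\cup T'}\|+\|g_T\|
\le\tfrac12\|z-z^*\|+10\|e\|+\|g_T\| .
$$
We also have $\|z^*\|^2\lesssim\|\beta\|_\Sigma^2+\epsilon$. After $t$ iterations, the candidate therefore has loss $\lesssim\epsilon+\sigma^2s/L+4^{-t}\|\beta\|_\Sigma^2$.

**Selection.** There are at most $(N+1)^2$ candidates, and they are independent of the last batch. Write $y''=X''\beta+\sigma\xi$ and $\Delta_w=\|w-\beta\|_\Sigma$. By (F1), the Gaussian tail bound, and a union bound, it is likely that every candidate $w$ satisfies
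$$
\tfrac12\Delta_w^2\le\tfrac1L\|X''(w-\beta)\|^2\le2\Delta_w^2,\qquad
\tfrac1L|\xi^TX''(w-\beta)|\lesssim\Delta_w\sqrt{\log N/L}.
$$
Expanding the squared errors on the last batch gives
$$\Delta_{\hat\beta}^2\lesssim\min_w\Delta_w^2+\sigma^2\log N/L .$$
The total failure probability is at most $0.05+6\cdot0.001<0.1$. ∎

## Appendix E. Proof of Theorem 5 and Corollary 6

By Theorem 2, the hypotheses of Theorem 4 hold with $\tau$ from (1), with $s=Ck\log N$, and with $C\epsilon$ in place of $\epsilon$. In both cases of (1),
$$s+\sigma^2/\tau\lesssim n+k\log N,$$
so $L$ is large enough. Moreover, $\sigma^2(s+\log N)/L\lesssim\sigma^2k/n\le\epsilon$ and $4^{-t}\|\beta\|_\Sigma^2\le\epsilon$. This proves Theorem 5.

For the corollary, apply one Haar-distributed orthogonal map to all inputs before running the given learner. The resulting learner is rotation invariant. Its risk on $(\Sigma,\alpha\beta,\sigma)$ is an average of risks of the original learner on members of $\mathcal P$, so it is at most $\epsilon$. Every instance in $\mathcal P$ is therefore $(m,n,\epsilon)$-learnable. ∎
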